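# A lower bound for the superlinear rate of the BFGS method in multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the worst-case superlinear rate of Jiang's nonmonotone proximal quasi-Newton algorithm, which keeps one BFGS matrix for each objective. We construct two strongly convex quadratics on $\mathbb R^4$, without nonsmooth terms, and a starting point from which the identity-initialized algorithm takes only unit steps and converges to a regular Pareto optimal point with error ratios of exact order $k^{-4}$. Accuracy $\varepsilon$ then costs $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ iterations. This order is the worst possible when the smooth terms are strongly convex with locally Lipschitz Hessians and the run converges to a Pareto optimal point under the Dennis–Moré criterion. For smooth problems with $m$ objectives, $n$ variables and a regular limit, we also determine when the slow rate can occur. Quadratic examples exist whenever $m\ge2$ and $n\ge m+2$. In all other cases the same hypotheses give $O(\sqrt{\log(1/\varepsilon)})$ iterations.

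## 1 Introduction

We study multiobjective composite optimization problems (MCOPs) of the form
$$\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x))^T,\qquad F_j=f_j+g_j, \tag{MCOP}$$
where each $f_j$ is smooth and strongly convex and each $g_j:\mathbb R^n\to\mathbb R$ is convex.

Fliege et al. [6] introduced a Newton method that minimizes the largest of the quadratic models of the objectives, and Ansary [1] extended it to MCOPs. Povalej [13] replaced each Hessian by its own BFGS matrix. For smooth problems, Prudente and Souza [15, 16] proved global and superlinear convergence of methods of this kind with Wolfe steps. Peng and Ren [12] gave a proximal version. Jiang [7] then proposed a nonmonotone proximal quasi-Newton algorithm (NPQNA) and obtained superlinear convergence under strong convexity, Hessian continuity and the Dennis–Moré criterion. That result does not say how fast the error ratios tend to zero.

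More is known for one objective. Rodomanov and Nesterov [18] and Jin and Mokhtari [8] proved explicit error bounds of the form $(C/k)^{k/2}$, and greedy updates achieve $e^{-ck^2}$ [17]. On the negative side, Powell [14] analyzed long transient phases on quadratics in two variables. Yuan [21], Liu et al. [10] and Xu and Hu [20] ruled out Q-orders above one and a multistep estimate for BFGS with exact line searches. Their objectives are nonquadratic and are fitted to a prescribed trajectory. A quadratic problem has only finitely many parameters and offers no such freedom.

In this paper, we show how far the rate in [7] can be improved. Write $E_k=\|x^k-x^*\|$. Our main result, Theorem 5.1, gives strongly convex quadratics, for every $m\ge2$ and $n\ge m+2$, and one infinite run of NPQNA with
$$E_{k+1}/E_k\asymp k^{-4},\qquad E_k=\exp(-4k\log k+O(k)).$$
The run satisfies all the hypotheses in [7]. The nonsmooth terms vanish, every unit step is accepted, and the limit is regular: the gradients there are affinely independent and all multipliers are positive. We know of no earlier lower bound of this kind for multiobjective BFGS.

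Two upper bounds serve as benchmarks. Both assume locally Lipschitz Hessians, convergence to a Pareto optimal point and the Dennis–Moré criterion. Theorem 4.1 adapts the classical argument of [2, 5] to obtain $E_k\le(C/k)^{k/2}$, so the order $k\log k$ in the exponent is sharp. Theorem 4.2 gives $E_k\le e^{-ck^2}$ for smooth problems with a regular limit when $m=1$ or $n\le m+1$. Thus the slowdown needs a second objective, and our examples have the least dimension possible at a regular limit.

The reason for the difference is as follows. With one objective, the next step points along the error that the matrix has just made, and the update corrects that error. With several objectives, the next step sees only a weighted sum of errors. In our example the two errors have rank one and almost the same range, and their leading parts cancel along every step. The two updates act as projections in different inner products. Over a cycle of four steps, their combined effect on the small angle between the ranges is almost neutral, and this angle decays only like $k^{-2}$. Cyclic patterns also underlie the nonconvex BFGS examples of Dai [4] and Mascarenhas [11]. We select the infinite run by a topological argument in the manner of Ważewski [19].

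Section 2 collects the tools, and Section 3 recalls NPQNA. Section 4 proves the upper bounds. Section 5 constructs the example, and Section 6 concludes.

## 2 Preliminaries

Let $\Delta_m$ be the unit simplex. For $\lambda\in\Delta_m$ and any family $h_1,\dots,h_m$, write $h_\lambda=\sum_j\lambda_jh_j$. The coordinate vectors are $\mathbf e_i$, and $a\asymp b$ means that $a/b$ lies between two positive constants.

A point $x^*$ is *Pareto optimal* if no $x$ satisfies $F(x)\le F(x^*)$ componentwise and $F(x)\ne F(x^*)$. By strong convexity, this holds exactly when $x^*$ minimizes $F_{\lambda^*}$ for some $\lambda^*\in\Delta_m$.

**Definition 2.1** Let all $g_j=0$. A Pareto optimal point $x^*$ is *regular* if $\nabla f_1(x^*),\dots,\nabla f_m(x^*)$ are affinely independent and all entries of $\lambda^*$ are positive.

Given $x$ and matrices $B_j\succ0$, the search direction solves
$$\theta=\min_d\max_jQ_j(d),\qquad Q_j(d)=\nabla f_j(x)^Td+\tfrac12d^TB_jd+g_j(x+d)-g_j(x). \tag{2.1}$$
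The solution $d$ is unique and depends continuously on $x$, the gradients and the matrices. It is characterized by the existence of $\lambda\in\Delta_m$ with
$$-\nabla f_\lambda(x)-B_\lambda d\in\partial g_\lambda(x+d),\qquad \lambda_j>0\ \Rightarrow\ Q_j(d)=\max_iQ_i(d). \tag{2.2}$$
The subgradient inequality then gives
$$\theta\le-\tfrac12d^TB_\lambda d, \tag{2.3}$$
with equality if all $g_j=0$. For any $\lambda'\in\Delta_m$ and $z\in\partial F_{\lambda'}(x)$, we have $0\ge Q_{\lambda'}(d)\ge z^Td+\frac12d^TB_{\lambda'}d$. Hence
$$d^TB_{\lambda'}d\le2\|z\|\|d\|. \tag{2.4}$$

For $B\succ0$ and $s^Ty>0$, the BFGS update and its inverse are
$$\mathcal U(B;s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty},$$
$$\mathcal U(B;s,y)^{-1}=\Big(I-\frac{sy^T}{s^Ty}\Big)B^{-1}\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty}.$$
Both (2.1) and $\mathcal U$ commute with invertible linear changes of variables. For $A\succ0$, put
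$$X(B)=A^{1/2}B^{-1}A^{1/2}-I,\qquad \nu=\frac{A^{1/2}s}{\|A^{1/2}s\|},\qquad P=I-\nu\nu^T.$$
The inverse formula gives
$$X(\mathcal U(B;s,As))=PX(B)P. \tag{2.5}$$

The first lemma is the classical bounded deterioration estimate [2, 5].

**Lemma 2.1** *Let $A,B^0\succ0$ and $B^{k+1}=\mathcal U(B^k;s^k,y^k)$, where $(s^k)^Ty^k>0$, $\|y^k-As^k\|\le\kappa_k\|s^k\|$ and $\sum\kappa_k<\infty$. Then $B^k$ and $(B^k)^{-1}$ are bounded, and*
$$\sum_k\|(B^k-A)s^k\|^2/\|s^k\|^2<\infty.$$

*Proof* We may assume $A=I$. The first two terms of $\mathcal U(B^k;s^k,y^k)$ form a matrix between $0$ and $B^k$ that annihilates $\nu^k$. The last term is $\nu^k(\nu^k)^T+O(\kappa_k)$. Thus $\|B^{k+1}\|\le\max\{\|B^k\|,1\}+O(\kappa_k)$ for large $k$, and $B^k$ is bounded.

For $X^k=X(B^k)$, the inverse formula gives $X^{k+1}=P^kX^kP^k+O(\kappa_k(1+\|X^k\|))$. Hence $X^k$ is bounded, and
$$\|X^{k+1}\|_F^2\le\|X^k\|_F^2-\|X^k\nu^k\|^2+O(\kappa_k).$$
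Sum this inequality and use $B^k-I=-B^kX^k$. ∎

**Lemma 2.2** *If $A\succ0$, $B=A+cvv^T\succ0$ and $s\ne0$, then*
$$\mathcal U(B;s,As)=A+c\,\frac{s^TAs}{s^TBs}\,v'v'^T,\qquad v'=v-\frac{v^Ts}{s^TAs}As.$$

*Proof* Substitute $Bs=As+c(v^Ts)v$. After subtracting $A$ and multiplying by $s^TBs$, both sides become
$$c(s^TAs)vv^T-c(v^Ts)(vs^TA+Asv^T)+\frac{c(v^Ts)^2}{s^TAs}Ass^TA.\qquad∎$$

We shall use the Poincaré–Miranda theorem [9]: a continuous map $[-1,1]^2\to\mathbb R^2$ has a zero if, for $i=1,2$, its $i$th component is nonpositive on the side $\pi_i=-1$ and nonnegative on the side $\pi_i=1$.

**Lemma 2.3** *Let $\mathcal G_0=[-1,1]^2$. For $i\ge1$, let $\phi_i:\mathcal G_{i-1}\to\mathbb R$ be continuous and let $\mathcal G_i=\{\pi\in\mathcal G_{i-1}:|\phi_i(\pi)|\le1\}$. Suppose that each index has one of two types, and that $\phi_1(\pi)=\pi_1$ and $\phi_2(\pi)=\pi_2$ have different types. Suppose that, for consecutive indices $i<i'$ of the same type,*
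$$\pi\in\mathcal G_{i'-1},\quad \phi_i(\pi)=\pm1\quad\Longrightarrow\quad\pm\phi_{i'}(\pi)\ge1.$$
*Then $\bigcap_i\mathcal G_i\ne\emptyset$.*

*Proof* We define continuous functions $\bar\phi_i:\mathcal G_0\to[-1,1]$, starting with $\bar\phi_1=\phi_1$ and $\bar\phi_2=\phi_2$. Let $i<i'$ be consecutive indices of the same type. On $\mathcal G_{i'-1}$, let $\bar\phi_{i'}$ be $\phi_{i'}$ truncated to $[-1,1]$. On $\{|\bar\phi_i|=1\}$, let it equal $\bar\phi_i$. Both sets are closed, and by hypothesis the definitions agree on their intersection. Extend $\bar\phi_{i'}$ to the square by Tietze's theorem.

Fix $i\ge2$, and take the last function of each type among $\bar\phi_1,\dots,\bar\phi_i$. These two functions equal $\pm1$ on the corresponding sides, so they have a common zero $\pi$. The values $\pm1$ are inherited within each type, and therefore $|\bar\phi_l(\pi)|<1$ for all $l\le i$. Induction on $l$ gives $\pi\in\mathcal G_i$. The nested compact sets $\mathcal G_i$ are thus all nonempty. ∎

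## 3 Nonmonotone proximal quasi-Newton method for MCOPs

We recall the method of [7], whose line search follows Zhang and Hager [22]. Since we study superlinear rates, the first trial step is one and the stopping tolerance is zero.

> **Algorithm 1** (NPQNA)
>
> **Step 1** Choose $x^0$, $\rho,\tau\in(0,1)$ and $\eta\in[0,1)$. Set $B_j^0=I$, $C_j^0=F_j(x^0)$, $q_0=1$ and $k=0$.
>
> **Step 2** Solve (2.1) at $x^k$ with the matrices $B_j^k$ to obtain $d^k$, $\theta_k$ and a multiplier $\lambda^k$. Stop if $\theta_k=0$.
>
> **Step 3** Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with $F_j(x^k+\alpha d^k)\le C_j^k+\tau\alpha\theta_k$ for all $j$. Set $x^{k+1}=x^k+\alpha_kd^k$.
>
> **Step 4** Set $y_j^k=\nabla f_j(x^{k+1})-\nabla f_j(x^k)$ and $B_j^{k+1}=\mathcal U(B_j^k;\alpha_kd^k,y_j^k)$.
>
> **Step 5** Set $q_{k+1}=\eta q_k+1$ and $C_j^{k+1}=(\eta q_kC_j^k+F_j(x^{k+1}))/q_{k+1}$. Increase $k$ and go to Step 2.

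Strong convexity makes every update well defined. By induction, $C_j^k\ge F_j(x^k)$. Hence the unit step is accepted whenever
$$F_j(x^k+d^k)\le F_j(x^k)+\tau\theta_k\quad\text{for all }j. \tag{3.1}$$

## 4 Convergence Analysis

Constants in this section may depend on the problem and on the run.

**Assumption 4.1** Each $f_j$ is strongly convex and has a locally Lipschitz Hessian. The run is infinite and converges to a Pareto optimal point $x^*$. With $A_j=\nabla^2f_j(x^*)$, the Dennis–Moré criterion holds:
$$\|(B_j^k-A_j)d^k\|=o(\|d^k\|)\quad\text{for all }j. \tag{4.1}$$

We first rederive the superlinear convergence stated in [7], together with an estimate needed below. Put $R_k=\|d^{k+1}\|/\|d^k\|$.

**Lemma 4.1** *Under Assumption 4.1, $\alpha_k=1$ for large $k$, $R_k\to0$ and $E_k/\|d^k\|\to1$. The matrices $B_j^k$ and their inverses are bounded, and $\sum R_k^2<\infty$.*

*Proof* By (4.1), $(d^k)^TB_j^kd^k\asymp\|d^k\|^2$. The set $\partial F_{\lambda^*}(x^*)$ contains $0$. Write $\xi^*=-\nabla f_{\lambda^*}(x^*)\in\partial g_{\lambda^*}(x^*)$. By continuity of $g_{\lambda^*}$,
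$$g_{\lambda^*}(x^k+d^k)-g_{\lambda^*}(x^k)\ge(\xi^*)^Td^k+o(1).$$
Consequently, $0\ge Q_{\lambda^*}(d^k)\ge\frac12(d^k)^TB^k_{\lambda^*}d^k-o(1)\|d^k\|-o(1)$, and $d^k\to0$.

Taylor's formula and (4.1) now give $F_j(x^k+d^k)-F_j(x^k)\le\theta_k+o(\|d^k\|^2)$. By (2.3), condition (3.1) holds for large $k$. For such $k$, (2.2) shows that
$$z^{k+1}:=y^k_{\lambda^k}-B^k_{\lambda^k}d^k=-(B^k_{\lambda^k}-A_{\lambda^k})d^k+O\big((E_k+E_{k+1})\|d^k\|\big) \tag{4.2}$$
belongs to $\partial F_{\lambda^k}(x^{k+1})$. Applying (2.4) at $x^{k+1}$ yields
$$R_k=O\Big(\max_j\frac{\|(B_j^k-A_j)d^k\|}{\|d^k\|}+E_k+E_{k+1}\Big). \tag{4.3}$$
Thus $R_k\to0$. Since $x^*-x^k=\sum_{l\ge k}d^l$ for large $k$, we get $E_k/\|d^k\|\to1$ and $\sum E_k<\infty$. Lemma 2.1 and (4.3) give the remaining claims. ∎

**Theorem 4.1** *Under Assumption 4.1, there is a constant $C$ such that $E_k\le(C/k)^{k/2}$ for all $k\ge1$.*

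*Proof* The arithmetic–geometric mean inequality gives $\|d^k\|\le\|d^0\|\big(k^{-1}\sum_{l<k}R_l^2\big)^{k/2}$. Apply Lemma 4.1. ∎

The next proof counts slow steps with a log-determinant potential. Potentials of this type in quasi-Newton analysis go back to Byrd and Nocedal [3].

**Theorem 4.2** *Suppose that Assumption 4.1 holds, all $g_j=0$, and $x^*$ is regular. If $m=1$ or $n\le m+1$, then $E_k\le e^{-ck^2}$ for some $c>0$ and all large $k$.*

*Proof* Let $T$ be the orthogonal complement of the gradients $\nabla f_j(x^*)$. By regularity, $\dim T=n-m+1$, and the differences of these gradients span $T^\perp$.

Since $\nabla f_{\lambda^k}(x^k)=-B^k_{\lambda^k}d^k\to0$, we have $\lambda^k\to\lambda^*$. Thus all $Q_j(d^k)$ are equal for large $k$, which gives
$$(\nabla f_i(x^*)-\nabla f_j(x^*))^Td^k=O(E_k\|d^k\|).$$
Hence $d^k/\|d^k\|=u^k+O(E_k)$ for a unit vector $u^k\in T$.

Let $\tilde A_j$ and $\tilde B_j^k$ be the restrictions of the quadratic forms $A_j$ and $B_j^k$ to $T$. Since the matrices and their inverses are bounded,
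$$\tilde B_j^{k+1}=\mathcal U(\tilde B_j^k;u^k,\tilde A_ju^k)+O(E_k).$$
Define $X_j^k,\nu_j^k,P_j^k$ as in (2.5), using $\tilde A_j,\tilde B_j^k,u^k$. Then
$$X_j^{k+1}=P_j^kX_j^kP_j^k+O(E_k),\qquad(\tilde B_j^{k+1}-\tilde A_j)u^k=O(E_k). \tag{4.4}$$

The projection of each $\nabla f_j(x^{k+1})$ onto $T$ is $O(E_{k+1})$, and $\lambda^{k+1}-\lambda^k\to0$. Therefore the projections of
$$z^{k+1}=\nabla f_{\lambda^k}(x^{k+1})\quad\text{and}\quad-B^{k+1}_{\lambda^{k+1}}d^{k+1}=\nabla f_{\lambda^{k+1}}(x^{k+1})$$
differ by $o(E_{k+1})$. With (4.1) and (4.2), this gives
$$R_k\big(\tilde A_{\lambda^*}u^{k+1}+o(1)\big)=\sum_j\lambda_j^k(\tilde B_j^k-\tilde A_j)u^k+O(E_k). \tag{4.5}$$

Fix $\beta\in(0,1)$, let $K$ be large, and put $\delta=e^{-\beta K}$. By superlinear convergence, $E_{k-1}\le\delta^2$ for all $k\ge K$. Call an index $k\ge K$ *slow* if $R_k\ge\sqrt\delta$. Let $\Pi_j^k$ be the spectral projector of $X_j^k$ for the eigenvalues of modulus at least $\delta$. We claim that, for a constant $c_0>0$ independent of $\beta$ and for large $K$, every slow index satisfies
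$$\max_j\|\Pi_j^k\nu_j^{k+1}\|\ge c_0. \tag{4.6}$$

Suppose first that $m=1$, and drop the index $j$. We have
$$\tilde A^{-1/2}(\tilde B^k-\tilde A)\tilde A^{-1/2}=-X^k(I+X^k)^{-1}.$$
Multiplying (4.5) by $(I-\Pi^k)\tilde A^{-1/2}$ makes its right side $O(\delta)$. Thus $(I-\Pi^k)\nu^{k+1}=o(1)$, which proves (4.6).

Suppose next that $\dim T\le2$. By (4.5), some $X_j^k$ has an eigenvalue of modulus at least a constant multiple of $\sqrt\delta$. Let $v$ be a corresponding unit eigenvector. By (4.4), $X_j^k\nu_j^{k-1}=O(\delta^2)$, so $v^T\nu_j^{k-1}=o(1)$. This forces $\dim T=2$. Taking the inner product of (4.5) with $u^{k-1}$ and using (4.4), we get
$$(u^{k-1})^T\tilde A_{\lambda^*}u^{k+1}=o(1).$$
The angle between the lines of $u^{k-1}$ and $u^{k+1}$ is therefore bounded away from zero. The same holds for $\nu_j^{k-1}$ and $\nu_j^{k+1}$. In a plane this bounds $|v^T\nu_j^{k+1}|$ away from zero, and (4.6) follows.

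Now let $\Phi(X)=\log\det(I+X^2/\delta^2)$. On symmetric matrices, $\Phi$ is Lipschitz with constant $n/\delta$ in the operator norm. Drop the index $j$ again and put $L=P^{k+1}P^k$. For every $v$,
$$\|v\|^2-\|Lv\|^2=(v^T\nu^k)^2+(v^TP^k\nu^{k+1})^2\ge\tfrac12(v^T\nu^{k+1})^2.$$
Also $(LXL^T)^2\preceq LX^2L^T$. With $X=X^k$ and $\nu=\nu^{k+1}$, the determinant formula for a rank-one change gives
$$\begin{aligned}\Phi(LXL^T)&\le\log\det(I+XL^TLX/\delta^2)\\&\le\Phi(X)+\log\big(1-\tfrac12\nu^TX^2(\delta^2I+X^2)^{-1}\nu\big)\\&\le\Phi(X)-\tfrac14\|\Pi^k\nu\|^2.\end{aligned}$$
Put $\Phi_k=\sum_j\Phi(X_j^k)$. By (4.4), $\Phi_{k+2}\le\Phi_k+O(\delta)$, and by (4.6) we may subtract $c_0^2/4$ on the right when $k$ is slow. Moreover, $0\le\Phi_k\le2mn\beta K+O(1)$. Summing over $K\le k<2K$ shows that at most $16mn\beta K/c_0^2+O(1)$ of these indices are slow.

Choose $\beta$ so small that this number is at most $K/2$ for large $K$. Since $R_k\le1$ eventually,
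$$\|d^{2K+1}\|\le\|d^{2K}\|\le\delta^{K/4}\|d^K\|\le e^{-\beta K^2/4}.$$
Lemma 4.1 completes the proof. ∎

**Remark 4.1** If the $f_j$ are strongly convex quadratics, every infinite run satisfies Assumption 4.1. Indeed, Lemma 2.1 with $\kappa_k=0$ gives (4.1). The Taylor remainders in the proof of Lemma 4.1 vanish, so unit steps are eventually accepted and $R_k\to0$ without any assumption of convergence. Hence $x^k$ converges and $z^k\to0$. The limit minimizes $F_\lambda$ for any accumulation point $\lambda$ of the multipliers.

## 5 A Slowly Convergent Example

We work with $m=2$, $n=4$ and unit steps, and at first allow a common initial matrix other than $I$. The line search, the initialization and larger $m,n$ are treated in the proof of Theorem 5.1. Until the run has been selected, all implied constants are absolute.

For $x\in\mathbb R^4$, write $\hat x=(x_1,x_2)$, $\bar x=(x_1,x_2,x_3)$, $t=x_4$ and $r=\|\bar x\|$. A bar over a matrix denotes its leading $3\times3$ block. Put
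$$\sigma_1=1,\quad\sigma_2=-1,\quad b=1/\sqrt5,\quad\psi=(\sqrt5-1)/2,\quad\mathbf 1=(1,1)^T.$$
The objectives will be
$$f_j(x)=\tfrac12x^TA_jx+\sigma_jx_4,\qquad A_j=\operatorname{diag}(\bar A_j,1). \tag{5.1}$$
Their Pareto set is $\{t\mathbf e_4:|t|\le1\}$. The matrices $B_j$ and $A_j$ will be close to
$$B_j^\circ=\begin{pmatrix}1+\sigma_jb&0&-\sigma_j&0\\0&1-\sigma_jb&-\sigma_j&0\\-\sigma_j&-\sigma_j&6&0\\0&0&0&1\end{pmatrix},\qquad A_j^\circ=B_j^\circ-c_j^\circ\mathbf e_3\mathbf e_3^T,$$
where $(c_1^\circ,c_2^\circ)=(-2,3)$. All four matrices are positive definite, since their $(3,3)$ entries exceed $(1+b)^{-1}+(1-b)^{-1}=5/2$.

A *state* consists of a point $x$ and two matrices
$$B_j=A_j+c_jv_jv_j^T,\qquad v_j=(a_j,1,h_j),\quad a_j\in\mathbb R^2.$$
For a state, define
$$\lambda=\Big(\frac{1-t}2,\frac{1+t}2\Big),\qquad w_j=\frac{\lambda_jc_j}{c_\lambda},\qquad a=w_1a_1+w_2a_2,\qquad p=a_1-a_2,$$
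$$\gamma=\|p\|,\qquad v=(a,1)\in\mathbb R^3,\qquad\xi=\frac{v^T\bar x}{\gamma^2r}.$$
Thus $w_1+w_2=1$ and $a_j-a=\sigma_jw_{3-j}p$. The number $\gamma$ measures the gap between the ranges of the two errors, and $\xi$ measures the distance of $\bar x$ from the plane $v^\perp$. That plane is the range of $N=\binom{I}{-a^T}$. For $0\ne u\in\mathbb R^2$, set
$$S_j=N^T\bar A_jN,\qquad Y_j(u)=\frac{S_ju}{u^TS_ju},\qquad Y=w_2Y_1+w_1Y_2.$$
Note that $u^TY(u)=1$.

We shall see that $p$ and the line $\mathbb R\hat x$ approximately follow the *model map*
$$(p,\ \mathbb Ru)\longmapsto\big(p-(p^Tu)Y(u),\ \mathbb RS_\lambda^{-1}p\big). \tag{5.2}$$
At the reference values $A_j=A_j^\circ$, $c_j=c_j^\circ$, $a=0$ and $t=0$, we have $(w_1,w_2)=(-2,3)$, $S_j=\operatorname{diag}(1+\sigma_jb,1-\sigma_jb)$ and $S_\lambda=I$. Using $\psi+\psi^2=1$, one checks that (5.2) has the following cycle. Its indices are read modulo four.

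| $i$ | $p_i$ | $u_i$ | $p_i^Tu_i$ | $u_i^TS_ju_i$ | $Y(u_i)$ | $(Y_1-Y_2)(u_i)$ |
|---|---|---|---|---|---|---|
| 1 | $(-1,1)$ | $(0,1)$ | $1$ | $1-\sigma_jb$ | $(0,1)$ | $0$ |
| 2 | $(-1,0)$ | $(-1,1)$ | $1$ | $2$ | $(-1-\psi,-\psi)$ | $(-b,-b)$ |
| 3 | $(\psi,\psi)$ | $(1,0)$ | $\psi$ | $1+\sigma_jb$ | $(1,0)$ | $0$ |
| 4 | $(0,\psi)$ | $(1,1)$ | $\psi$ | $2$ | $(1+\psi,-\psi)$ | $(b,-b)$ |

The *shape* of a state is
$$\omega=(p/\gamma,\ \mathbb R\hat x,\ a,\ c_1,\ c_2,\ t,\ h_1,\ h_2,\ A_1,\ A_2).$$
We use the product distance, with lines compared by their angle. The reference shapes are
$$\omega_i^\circ=(p_i/\|p_i\|,\ \mathbb Ru_i,\ 0,\ -2,\ 3,\ 0,\ 0,\ 0,\ A_1^\circ,\ A_2^\circ).$$

**Definition 5.1** A state is *$(i,\delta)$-admissible* if
$$\operatorname{dist}(\omega,\omega_i^\circ)\le\delta,\qquad0<\gamma\le\delta,\qquad0<r\le\gamma^4,\qquad|\xi|\le1.$$

The next lemma describes one unit step. A superscript $+$ refers to the new state.

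**Lemma 5.1** *Let $\delta$ be sufficiently small. Consider an $(i,\delta)$-admissible state, with direction $d$ and $u=\hat x/\|\hat x\|$. The next state is well defined, and*
$$\|d\|\asymp r,\qquad r^+\asymp\gamma^2r,\qquad\gamma^+\asymp\gamma,\qquad v_j^Td=O(\gamma\|d\|), \tag{5.3}$$
$$t^+=t+O(r^2),\qquad h_j^+=h_j+O(\gamma), \tag{5.4}$$
$$p^+=p-(p^Tu)Y(u)+O(\gamma^2),\qquad u^Tp^+=O(\gamma^3), \tag{5.5}$$
$$a^+=a-w_1w_2(p^Tu)(Y_1-Y_2)(u)+O(\gamma^2), \tag{5.6}$$
$$\log\frac{c_j^+}{c_j}=2w_{3-j}\frac{(p^Tu)(\mathbf 1^Tu)}{u^TS_ju}+O(\delta\gamma). \tag{5.7}$$
*Furthermore:*

*(a) If $\xi=\pm1$, then $\pm\xi^+>1$.*

*(b) If $|\xi^+|\le1$, then the angle between $\mathbb R\hat x^+$ and $\mathbb RS_\lambda^{-1}p$ is $O(\delta\gamma)$, and the new state is $(i+1,O(\delta))$-admissible.*

*Proof* We first compute the step. We have $B_j=B_j^\circ+O(\delta)$ and $\nabla f_\lambda(x)=(\bar A_\lambda\bar x,0)$, so (2.4) gives $d=O(r)$. Let $\lambda'$ be the multiplier in (2.2). The fourth coordinate of that equation gives $t+\lambda_1'-\lambda_2'=O(r)$. Thus $\lambda'=\lambda+O(r)$, and both of its entries are positive. Hence
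$$0=Q_1(d)-Q_2(d)=2d_4+\bar x^T(\bar A_1-\bar A_2)\bar d+\tfrac12d^T(B_1-B_2)d,$$
so $d_4=O(r^2)$. The other three coordinates of (2.2) now give $\bar B_\lambda\bar d=-\bar A_\lambda\bar x+O(r^2)$. With $\tilde p=(p,0)\in\mathbb R^3$, we have the identity
$$\bar B_\lambda-\bar A_\lambda=c_\lambda(vv^T+w_1w_2\tilde p\tilde p^T).$$
Therefore
$$\bar B_\lambda\bar x^+=c_\lambda\big(\xi\gamma^2r\,v+w_1w_2(p^T\hat x)\tilde p\big)+O(\gamma^4r). \tag{5.8}$$

Since $\bar x=N\hat x+\xi\gamma^2r\,\mathbf e_3$, we have $\|\hat x\|\asymp r$. The table then gives $|p^T\hat x|\asymp\gamma r$. Equation (5.8) shows that $r^+=O(\gamma^2r)$. Multiplying it by $N^T$, which annihilates $v$, gives the matching lower bound. Consequently,
$$d=-(N\hat x,0)+O(\gamma^2r),\qquad\|d\|\asymp r.$$

We next compute the update, which is unchanged when $d$ is rescaled. We may thus take $d=(Nu,0)+O(\gamma^2)$, with $d_4=O(r)$. Then
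$$v_j^Td=\sigma_jw_{3-j}p^Tu+O(\gamma^2),\qquad d^TA_jd=u^TS_ju+O(\gamma^2),\qquad\mathbf e_3^TA_jd=-\sigma_j\mathbf 1^Tu+O(\delta).$$
The third coordinate of the vector $v_j'$ in Lemma 2.2 is therefore
$$\kappa_j=1+w_{3-j}\frac{(p^Tu)(\mathbf 1^Tu)}{u^TS_ju}+O(\delta\gamma).$$
That lemma gives $v_j^+=v_j'/\kappa_j$ and $c_j^+=c_j\kappa_j^2(1+O(\gamma^2))$. This proves (5.7) and completes (5.4). Applying $N^T$ to $\bar v_j^+$ gives
$$a_j^+-a=\sigma_jw_{3-j}\big(p-(p^Tu)Y_j(u)\big)+O(\gamma^2).$$
Subtracting these two equations proves the first part of (5.5). By the table, $p^+/\gamma=p_{i+1}/\|p_i\|+O(\delta)$, so $\gamma^+\asymp\gamma$. Combining the same equations with the weights $w_j^+=w_j+O(\gamma)$ proves (5.6).

Both $v_j^+$ are orthogonal to $d$, and their third coordinates agree. Hence $\hat d^Tp^+=O(|d_4|)=O(\gamma^4)$. Since $\hat d=u+O(\gamma^2)$, the second part of (5.5) follows.

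For (a), use $\bar B_\lambda=\operatorname{diag}(1,1,6)+O(\delta)$, $c_\lambda=\frac12+O(\delta)$ and $v,v^+=\mathbf e_3+O(\delta)$ in (5.8). We obtain
$$(v^+)^T\bar x^+=\gamma^2r\,(\xi/12+O(\delta)).$$
If $\xi=\pm1$, then (5.3) gives $\pm\xi^+\asymp\gamma^{-2}$, which exceeds one.

For (b), the relations $|\xi^+|\le1$ and $v^+=v+O(\gamma)$ give $\bar x^+=N\hat x^++O(\gamma r^+)\mathbf e_3$. Since $A_1^\circ+A_2^\circ$ is diagonal,
$$N^T\bar A_\lambda\mathbf e_3=O(\delta). \tag{5.9}$$
Also $N^T\bar B_\lambda=N^T\bar A_\lambda+O(\gamma^2)$. Multiplying (5.8) by $N^T$ therefore yields
$$S_\lambda\hat x^+=c_\lambda w_1w_2(p^T\hat x)p+O(\delta\gamma r^+).$$
The main term has norm of order $r^+$, which proves the angle estimate. The new shape is thus within $O(\delta)$ of $\omega_{i+1}^\circ$. Finally, $r^+=O(\gamma^6)$ is at most $(\gamma^+)^4$. ∎

We now consider a full cycle. Take a shape $\omega$ near $\omega_1^\circ$, and iterate (5.2) with its $S_j,w_j,\lambda$ held fixed. On the pair of lines, this map acts by
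$$(\mathbb Rp,\ \mathbb Ru)\longmapsto(u^\perp,\ \mathbb RS_\lambda^{-1}p). \tag{5.10}$$
Its square replaces the two lines by their orthogonal complements for $S_\lambda^{-1}$ and $S_\lambda$, respectively. Its fourth power is therefore the identity. Hence four model steps multiply $p$ by a number $M(\omega)$, which is a smooth function of $\omega$.

To compute $M$, let $u_1,\dots,u_4$ span the successive lines of this orbit, and put $u_0=u_4$. Write the successive vectors $p$ as $\mu_iJu_{i-1}$, where $J$ is a rotation by a right angle. The inner product of (5.2) with $JY(u_i)$ gives $\mu_{i+1}=\mu_iu_{i-1}^TY(u_i)$. Thus, with $W=w_2-w_1$,
$$M=M_1M_2M_3M_4,\qquad M_i=\sum_{j=1}^2\frac{1+\sigma_jW}2\,\frac{u_{i-1}^TS_ju_i}{u_i^TS_ju_i}. \tag{5.11}$$
For the reference matrices $S_j$ and the lines in the table,
$$(M_1,M_2,M_3,M_4)=\Big(1,\ \frac{1-bW}2,\ -1,\ \frac{1+bW}2\Big). \tag{5.12}$$
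At $\omega_1^\circ$ we have $W=5$. The factors are then $1,-\psi,-1,1/\psi$, and $M=1$.

**Lemma 5.2** *Let $\delta$ be sufficiently small. Suppose that a state is $(1,\delta)$-admissible and that the next four states satisfy $|\xi|\le1$. If a prime refers to the last of them, then*
$$\operatorname{dist}(\omega',\omega)=O(\gamma),\qquad\gamma'=\gamma\,(M(\omega)+O(\gamma)),\qquad100\gamma\le M(\omega')-M(\omega)\le150\gamma.$$

*Proof* Lemma 5.1 applies to all four steps. The quantities $a,c_j,t,h_j$, and hence $S_j,w_j$, change by $O(\gamma)$. By (5.5) and Lemma 5.1(b), the vectors $p$ follow the model orbit up to $O(\gamma^2)$, and the lines follow it up to $O(\gamma)$. This proves the first two claims.

By (5.9) and (5.4), $S_\lambda$ changes by only $O(\delta\gamma)$. The second part of (5.5) and Lemma 5.1(b) show that both lines follow (5.10) up to $O(\delta\gamma)$. They therefore return to their initial positions up to $O(\delta\gamma)$. The $A_j$ are fixed, $t$ changes by $O(\gamma^8)$, and $M$ does not depend on the $h_j$. Only $a$ and the $c_j$ contribute to the leading change in $M$.

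At the $i$th step, $p=(\gamma/\sqrt2)p_i+O(\delta\gamma)$, with $p_i$ from the table. Let a dot denote the coefficient of $\gamma/\sqrt2$ in a change over four steps, up to an error $O(\delta\gamma)$ in that change. Summing (5.6) and (5.7) with the table gives
$$\dot a=-6b\,(1-\psi,\ 1+\psi),\qquad\frac{\dot c_j}{c_j}=2w_{3-j}\Big(\frac1{1-\sigma_jb}+\frac\psi{1+\sigma_jb}+\psi\Big).$$
The latter values are $9\sqrt5-3$ for $j=1$ and $-3\sqrt5-3$ for $j=2$. Hence
$$\dot W=2w_1w_2\Big(\frac{\dot c_2}{c_2}-\frac{\dot c_1}{c_1}\Big)=144\sqrt5.$$
Differentiating $S_j=N^T\bar A_jN$ at the reference shape gives $\dot S_j=\sigma_jZ$, where
$$Z=\dot a\mathbf 1^T+\mathbf 1\dot a^T=-12b\begin{pmatrix}1-\psi&1\\1&1+\psi\end{pmatrix}.$$
In particular $\dot S_\lambda=0$, so the lines in (5.11) do not move to first order. Using $u_2^TZu_2=0$ and $u_4^TZu_4=-48b$, we obtain
$$\begin{aligned}
\dot M_1&=\frac{5+b}{1-b^2}Z_{12}=-15\sqrt5-3,\\
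\dot M_2&=-\frac b2\dot W+\frac52(Z_{22}-Z_{12})=-87+3\sqrt5,\\
\dot M_3&=\frac{5-b}{1-b^2}Z_{12}=-15\sqrt5+3,\\
\dot M_4&=\frac b2\dot W+\frac52(Z_{11}+Z_{12})+12b(5+b)=87-3\sqrt5+\frac{12}5.
\end{aligned}$$
Therefore $\dot M=\sum_i\dot M_i/M_i=(441\sqrt5-111)/5$. Taylor's formula gives
$$M(\omega')-M(\omega)=\big(\dot M/\sqrt2+O(\delta)\big)\gamma.$$
Since $123<\dot M/\sqrt2<124$, the last claim follows. ∎

Next we reach a neighborhood of the cycle from a common initial matrix. For shapes near $\omega_1^\circ$, put
$$\zeta=\frac{1-M(\omega)}{\sqrt\gamma}.$$
From now on, a subscript $k$ on $\omega,\gamma,r,t,\xi,\zeta$ denotes the iteration.

**Lemma 5.3** *For every sufficiently small $\gamma_1>0$, there are objectives (5.1), a point $x^0$ and a matrix $B^0\succ0$, all continuous in $\pi\in[-1,1]^2$, with the following properties. The unit step from $x^0$ with $B_1^0=B_2^0=B^0$ leads to a state with gap $\gamma_1$ and*
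$$\operatorname{dist}(\omega_1,\omega_1^\circ)=O(\sqrt{\gamma_1}),\qquad0<r_1\le\gamma_1^4,$$
$$\xi_1=2\pi_1(1+O(\gamma_1^4)),\qquad\zeta_1=15+6\pi_2+O(\sqrt{\gamma_1}).$$
*Moreover, $(d^0)^TB^0d^0$ and both $(d^0)^TA_jd^0$ equal $2+O(\gamma_1^5)$.*

*Proof* Let $s=(1,1,0,0)$ and $z=(b,-b,-2,0)$. Then $s^Tz=0$ and
$$B_j^\circ=\operatorname{diag}(1,1,6,1)+\tfrac{\sigma_j}2(sz^T+zs^T),\qquad B_j^\circ s=s+\sigma_jz.$$
Consequently, the matrix
$$G=B_j^\circ-\frac{B_j^\circ ss^TB_j^\circ}{s^TB_j^\circ s}=\operatorname{diag}(1,1,6,1)-\tfrac12(ss^T+zz^T)$$
does not depend on $j$. It is positive semidefinite with kernel $\mathbb Rs$. Define
$$\upsilon=(15+6\pi_2)\sqrt{\gamma_1},\qquad c_1=-2+\upsilon,\qquad c_2=3-\upsilon,\qquad p=\frac{\gamma_1}{\sqrt2}(-1,1),$$
$$v_j=(\sigma_jc_{3-j}p,\ 1,\ 0),\qquad x^1=\gamma_1^5\,(0,\ 1,\ 2\gamma_1^2\pi_1,\ 0),\qquad x^0=x^1-s.$$
Let $\chi=-z^Tx^0/s^Tx^0=O(\gamma_1^5)$, and put
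$$y_j=s+\sigma_j(z+\chi s),\qquad B_j^1=G+\frac{y_jy_j^T}{s^Ty_j},\qquad A_j=B_j^1-c_jv_jv_j^T.$$
Then $A_j=A_j^\circ+O(\sqrt{\gamma_1})$ is positive definite and has the block form in (5.1). Since $v_j^Ts=0$, we have $A_js=y_j$. Finally, set
$$y_0=-\tfrac12(A_1+A_2)x^0=s+O(\gamma_1^5),\qquad B^0=G+\frac{y_0y_0^T}{s^Ty_0}\succ0.$$

We have $B^0s=-\frac12(\nabla f_1+\nabla f_2)(x^0)$. By the choice of $\chi$, also $Q_1(s)-Q_2(s)=(y_1-y_2)^Tx^0=0$. Thus (2.2) holds with equal weights, and $d^0=s$. The updated matrices are exactly the $B_j^1$.

The new state has $t=0$, $w_j=c_j$, $a=0$ and $a_1-a_2=p$. Its matrices $S_j$ differ from the reference ones by $O(\gamma_1^2)$, and $W=5-2\upsilon$. By (5.12),
$$M(\omega_1)=\frac{b^2W^2-1}4+O(\gamma_1^2)=1-\upsilon+O(\gamma_1).$$
This gives the formula for $\zeta_1$. The other claims follow directly from the definitions. ∎

We can now prove the lower bound.

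**Theorem 5.1** *Let $m\ge2$ and $n\ge m+2$, and fix any parameters of Algorithm 1. There are strongly convex quadratics $f_1,\dots,f_m$ on $\mathbb R^n$ and a point $x^0$ such that, with all $g_j=0$, Algorithm 1 has the following properties.*

*(a) The run is infinite. Every iteration satisfies (3.1) and takes the unit step.*

*(b) The matrices $B_j^k$ and their inverses are bounded, Assumption 4.1 holds, and the limit $x^*$ is regular.*

*(c) For $k\ge1$, we have $E_{k+1}/E_k\asymp k^{-4}$. Both $|\theta_k|^{1/2}$ and the distance from $x^k$ to the Pareto set are of exact order $E_k$.*

*In particular, the number of iterations needed to come within $\varepsilon$ of the Pareto set is*
$$\Big(\frac14+o(1)\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0).$$

*Proof* First let $m=2$ and $n=4$. Fix a small $\gamma_1$, put $\delta=\gamma_1^{1/4}$, and consider the unit-step runs that start as in Lemma 5.3. We apply Lemma 2.3 to the functions
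$$\pi_1,\ \pi_2,\ \xi_1,\ \frac{\zeta_1-15}5,\ \xi_2,\dots,\xi_5,\ \frac{\zeta_5-15}5,\ \xi_6,\dots,\xi_9,\ \frac{\zeta_9-15}5,\ \dots \tag{5.13}$$
The first type consists of $\pi_1$ and the $\xi_k$, and the second type of the remaining functions. The constraints are thus $|\xi_k|\le1$ and $10\le\zeta_{4l+1}\le20$.

Suppose that state $k=4l+1$ is $(1,\delta)$-admissible and that the constraints hold through $\xi_{k+4}$. Lemma 5.2 gives $\gamma_{k+4}=\gamma_k(1-\zeta_k\sqrt{\gamma_k}+O(\gamma_k))$. It follows that, for some $\Gamma_k\in[100,150]$,
$$\gamma_{k+4}^{-1/2}=\gamma_k^{-1/2}+\tfrac12\zeta_k+O(\sqrt{\gamma_k}), \tag{5.14}$$
$$\zeta_{k+4}=\zeta_k+\big(\tfrac12\zeta_k^2-\Gamma_k\big)\sqrt{\gamma_k}+O(\gamma_k). \tag{5.15}$$

We claim that state $4l+1$ is $(1,\delta)$-admissible whenever the constraints hold through $\xi_{4l+1}$. For $l=0$ this follows from Lemma 5.3. If it holds for the earlier cycles, then (5.14) gives
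$$\gamma_1^{-1/2}+4l\le\gamma_{4l+1}^{-1/2}\le\gamma_1^{-1/2}+11l, \tag{5.16}$$
and likewise for all smaller $l$. Hence $\sum_{l'<l}\gamma_{4l'+1}=O(\sqrt{\gamma_1})$. By Lemmas 5.2 and 5.3, the distance from $\omega_{4l+1}$ to $\omega_1^\circ$ is $O(\sqrt{\gamma_1})$ uniformly in $l$, so it is at most $\delta$. The bound on $r$ is preserved by Lemma 5.1. This proves the claim.

By Lemma 5.1, each intermediate state is admissible with parameter $O(\delta)$ once its own constraint holds. Every function in (5.13) is therefore defined and continuous where the preceding constraints hold.

It remains to check the sign conditions of Lemma 2.3. Those following $\pi_1$ and $\pi_2$ come from Lemma 5.3, and those between consecutive $\xi_k$ come from Lemma 5.1(a). By (5.15), $\zeta_k=20$ implies $\zeta_{k+4}>20$, while $\zeta_k=10$ implies $\zeta_{k+4}<10$. Lemma 2.3 thus provides a parameter $\pi$ for which all the constraints hold. Fix this run.

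Along it, $B_j^k=B_j^\circ+O(\delta)$ and $\gamma_k=O(\gamma_1)$ for $k\ge1$. Since the objectives are quadratic,
$$f_j(x^{k+1})-f_j(x^k)\le\theta_k-\tfrac12(d^k)^T(B_j^k-A_j)d^k.$$
By (2.3), (5.3) and the last claim of Lemma 5.3,
$$|(d^k)^T(B_j^k-A_j)d^k|=O(\gamma_1^2|\theta_k|)\qquad(k\ge0), \tag{5.17}$$
with an absolute constant. If $\gamma_1$ was chosen small enough in terms of $\tau$, then (3.1) holds at every iteration. This proves (a).

From here on, constants may depend on $\gamma_1$. By (5.16) and (5.3),
$$\gamma_k\asymp k^{-2},\qquad r_{k+1}/r_k\asymp k^{-4}.$$
By (5.4), $t_k$ converges to some $t^*$ with $|t^*|\le\delta$, and $t_k-t^*=O(r_k^2)$. Thus $x^k\to x^*=t^*\mathbf e_4$ and $E_k\asymp r_k$. The distance to the Pareto set equals $r_k$, and $|\theta_k|\asymp r_k^2$ by the equality case of (2.3). This proves (c).

The gradients at $x^*$ are $(t^*+\sigma_j)\mathbf e_4$, so $x^*$ is regular. By (5.3), $\|(B_j^k-A_j)d^k\|=O(\gamma_k\|d^k\|)$, which gives (4.1). This proves (b).

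The change of variables $x\mapsto(B^0)^{1/2}x$ turns both initial matrices into $I$ and preserves (a)–(c). The theorem follows for $m=2$ and $n=4$.

For general $m$ and $n$, choose affinely independent vectors $\ell_2,\dots,\ell_m\in\mathbb R^{n-4}$ with sum zero. This is possible because $n-4\ge m-2$. On $\mathbb R^4\times\mathbb R^{n-4}$, take the objectives
$$f_1(x)+\tfrac12\|x'\|^2\quad\text{and}\quad f_2(x)+\tfrac12\|x'\|^2+\ell_j^Tx'\quad(2\le j\le m),$$
and start at $(x^0,0)$. Split the second multiplier equally among the last $m-1$ objectives. Induction with (2.2) shows that the steps are $(d^k,0)$ and that the matrices are the previous ones with an identity block appended. The limiting gradients are affinely independent and the multipliers are positive. Every Pareto optimal point projects to one of the four-dimensional problem. Hence (a)–(c) remain true.

Finally, (c) gives $\log E_k=-4k\log k+O(k)$, and inverting this relation gives the iteration count. ∎

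**Remark 5.1** If Algorithm 1 is applied to any fixed weighted sum $f_\lambda$ of the same quadratics, from any starting point, it needs only $O(\sqrt{\log(1/\varepsilon)})$ iterations. This follows from Remark 4.1 and Theorem 4.2.

**Remark 5.2** The example also covers the Wolfe line search used in [15]. Put $\mathcal D(x,d)=\max_j\nabla f_j(x)^Td$. By (2.2) and (2.3), $2\theta_k\le\mathcal D(x^k,d^k)\le\theta_k$. By (2.2) and (5.17),
$$\mathcal D(x^{k+1},d^k)\ge\nabla f_{\lambda^k}(x^{k+1})^Td^k\ge-O(\gamma_1^2)|\theta_k|.$$
Given Wolfe constants $0<\beta_1<1/2$ and $\beta_1<\beta_2<1$, take $\tau=2\beta_1$ and $\gamma_1$ small. Then every unit step satisfies
$$f_j(x^{k+1})\le f_j(x^k)+\beta_1\mathcal D(x^k,d^k),\qquad\mathcal D(x^{k+1},d^k)\ge\beta_2\mathcal D(x^k,d^k).$$

## 6 Conclusions

Under Assumption 4.1, the superlinear convergence of NPQNA can be sharpened to $E_k\le\exp(-\frac12k\log k+O(k))$, and the order $k\log k$ cannot be improved. The obstruction already occurs for two quadratics in four variables, with monotone unit steps and a regular limit. For smooth problems with regular limits under the same assumption, it can occur exactly when $m\ge2$ and $n\ge m+2$. In the remaining cases the error is eventually at most $e^{-ck^2}$.

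Our bounds place the worst-case coefficient of $k\log k$ between $1/2$ and $4$, and we have not determined its value. The slow run uses specially selected data, so it says nothing about typical starting points. Whether almost every starting point gives the rate $e^{-ck^2}$ is a natural next question.
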